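# Trading Measurements for Solves in Event-Triggered Predictive Control: Sharp Terminal Accuracy under Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered model predictive control spends two resources: state measurements and solutions of an optimal control problem. We determine how one can be exchanged for the other when the task is to finish, before a deadline, as close as possible to an equilibrium. The plant has exact state measurements, no state constraints, and an additive disturbance of small size $\delta$ in all directions. It satisfies a local controllability condition with an index $\kappa\ge2$ and a multiplicity $d\ge1$. The condition covers feedback linearizable plants and bracket-generating driftless plants with fewer inputs than states.

Suppose that the plan is recomputed $N$ times, and that at most $m_k$ measurements lead up to the $k$-th recomputation. We prove that the best worst-case terminal error has order $\delta^{a}$, where

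$$a=1+\frac{1-1/\Pi}{\kappa-1},\qquad \Pi=\prod_{k=1}^N\Big(1+(\kappa-1)\sum_{j=0}^{m_k-1}d^{-j}\Big).$$

The lower bound applies to every deterministic scheme, and the constants do not depend on $N$ or the $m_k$. For $d=1$, one event-triggered recomputation attains the order of continuous feedback, which no bounded number of self-triggered recomputations does. For $d\ge2$, one recomputation with continuous monitoring is worth less than two self-triggered ones.

## 1 Introduction

Event-Triggered Control (ETC) and Self-Triggered Control (STC) update a controller only when an update is needed [2]. In STC the next update time is fixed at the current update. In ETC it depends on measurements taken in between. The distinction matters in Model Predictive Control (MPC), where each update requires solving an Optimal Control Problem (OCP), and a measurement may be much cheaper than a solve.

Earlier work can be divided into two groups. The first designs triggering rules and gives sufficient conditions for feasibility and stability. For nonlinear continuous-time plants, see [1,3], the adaptive-horizon scheme [4], and the treatment of solver accuracy in [5]. Recent work also regulates the average update rate [6]. These results do not say what the best scheme could do with the same resources.

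The second group studies optimal timing. Event-triggering can improve on periodic sampling under stochastic noise [7]. For linear plants, under some technical assumptions, it cannot improve both the worst-case $\ell_2$ gain and the transmission rate [8]. The placement of a limited number of corrections or observations is classical in guidance and minimax control [9,10,11]. We are not aware of a result that gives the optimal performance of a nonlinear plant under separate budgets for measurements and solves.

Our starting point is the scheme of Hashimoto, Adachi and Dimarogonas [1]. It certifies convergence through the time needed to reach a terminal set, and it checks its triggering condition only at intermittent instants. That paper leaves two questions. Its simulations show a trade-off between sensing and computation, but the law of this trade-off is not identified. Its admissible disturbance is small and proportional to the radius of the terminal set, and the authors ask how this restriction can be relaxed.

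In this paper we answer both questions, up to constant factors, for the problem of arriving in a small terminal set. We assume exact measurements, no state constraints, and a local controllability condition (Assumption 2), whereas [1] assumes a stabilizable linearization. Roughly, the condition says that the $d$ slowest directions move by $\rho^\kappa$ in time $\rho$. Theorems 1 and 3 establish the formula in the abstract. Theorem 4 shows that allocating a fixed total of measurements online does not improve the exponent.

In particular, the resources needed to match the order of continuous feedback as $\delta\to0$ are as follows, where $\ell=\ln(1/\delta)$.

* If $d=1$, any fixed number $N\ge1$ of recomputations is enough. The number of measurements then needed is of order $\ell^{1/N}$.
* If $d\ge2$, the number of recomputations needed is $\ln\ell/\ln\frac{d\kappa-1}{d-1}+O(1)$, even with unlimited sensing.
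* A self-triggered scheme needs $\ln\ell/\ln\kappa+O(1)$ recomputations, for every $d$.

The self-triggered case $m_k=1$ is the elementary one: an error $\delta s$ accumulated over time $s$ takes time $(\delta s)^{1/\kappa}$ to remove. The substance of the paper is the case $m_k\ge2$, where the scheme reverses the usual logic of triggering. Its plan sweeps the set of possible errors past the target, and it recomputes when the true state is *favourable*.

Sweeping a growing uncertainty region, and bounding searches by isoperimetry, are ideas from search theory [12,13]. We add the limited number of measurements, the nested sweep that this limit calls for, and the reduction from nonlinear control.

Section 2 formulates the problem, and Section 3 shows that sweeps are feasible. Section 4 gives the algorithm, whose convergence is analyzed in Section 5. Section 6 proves optimality. Section 7 gives examples and Section 8 concludes.

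**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $D(x,r)$ for a closed Euclidean ball. Lebesgue measure is $|\cdot|$. The *density* of a set $S$ in a ball $D$ is $|S\cap D|/|D|$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and the meaning of "small" depend only on the plant, the initial state and the deadline.

## 2 Problem formulation

### 2.1 Dynamics and minimum time

Consider

$$\dot x=f(x,u)+w,\qquad x(0)=x_0\in\mathbb R^n,\quad u(t)\in\mathcal U,\quad \|w(t)\|\le\delta, \tag{1}$$

with measurable $u$ and $w$. A trajectory with $w=0$ is called *nominal*. Let $T(x)$ be the infimum of the times in which a nominal trajectory can go from $x$ to the origin, and put $\mathcal B(\rho)=\{x:T(x)<\rho\}$. A deadline $\bar T$ is given.

**Assumption 1.** The set $\mathcal U$ is compact and contains $0$. The map $f$ is continuous, is $L$-Lipschitz in $x$ for every $u\in\mathcal U$, and satisfies $f(0,0)=0$. Moreover, $x_0\ne0$ and $T(x_0)<\bar T<\infty$.

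**Assumption 2.** There are integers $\kappa\ge2$, $d\ge1$ and a $C^2$ map $h$ from a neighbourhood of the origin to $\mathbb R^d$, with $h(0)=0$ and $H=h'(0)$ of rank $d$, such that for $x$ near $0$ and all $u\in\mathcal U$,

$$\|h'(x)f(x,u)\|\le C\,T(x)^{\kappa-1}, \tag{2}$$

$$T(x)\le C\big(\|x\|^{1/(\kappa-1)}+\|h(x)\|^{1/\kappa}\big). \tag{3}$$

Thus $h$ collects the slowest coordinates. We scale it so that the rows of $H$ have unit length, and we write

$$\lambda=1/(\kappa-1),\qquad K=e^{L\bar T}.$$

**Lemma 1.** *Suppose that Assumption 1 holds, that $f(x,u)=f_0(x)+g(x)u$ is smooth, that $0\in\operatorname{int}\mathcal U$, and that $\operatorname{rank}g(0)<n$. Then Assumption 2 holds in each of the following cases.*

*(a) The plant is linear and controllable, or is locally feedback linearizable at the origin. Here $\kappa$ is the largest controllability index and $d$ is the number of indices equal to $\kappa$.*

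*(b) $f_0=0$ and the columns of $g$ are bracket generating at the origin. Here $\kappa$ is the degree of nonholonomy there, and $d$ is the codimension of the span of the brackets of length less than $\kappa$.*

*(c) The linearization $(A_f,B_f)$ satisfies $\operatorname{rank}[B_f,\ A_fB_f]=n$. Here $\kappa=2$ and $d=n-\operatorname{rank}B_f$.*

The proof is in the Appendix. Single-input plants in cases (a) and (c) have $d=1$.

### 2.2 Schemes and budgets

**Definition 1 (Scheme).** At time $t_0=0$ and at each later *update time* $t_k$, the controller knows $x(t_k)$ and selects a *plan*. A plan is an admissible input on an interval $[t_k,t_k+T_k]\subset[0,\bar T]$, and it is applied in open loop.

While a plan runs, the controller may measure the state. Each measurement time is chosen from the earlier measurements, and any measurement time may be declared the next update time. If a plan expires without an update, the run ends, at a time denoted by $t_f$. Stopping early counts as an update with $T_k=0$. All decisions are deterministic, and are otherwise arbitrary.

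**Definition 2 (Schedule).** Let $\mathbf m=(m_1,\dots,m_N)$, with $N\ge1$ and $m_k\in\{1,2,\dots,\infty\}$. A scheme *obeys* $\mathbf m$ if it takes at most $m_k$ measurements during the plan selected at $t_{k-1}$, and none during the plan selected at $t_N$. We call the former period *phase* $k$. The value $m_k=\infty$ also permits continuous monitoring: whether $t_k\le t$ may then depend on the whole trajectory on $[0,t]$.

Periodic and self-triggered schemes have $m_k=1$.

**Problem 1.** Determine $\mathcal E(\mathbf m,\delta)=\inf\sup_w\|x(t_f)\|$, where the infimum is over all schemes that obey $\mathbf m$.

The answer involves

$$\beta_m=\sum_{j=0}^{m-1}d^{-j},\quad q_m=1+(\kappa-1)\beta_m,\quad \Pi_k=\prod_{i=1}^kq_{m_i},\quad a(\Pi)=1+\lambda\Big(1-\frac1\Pi\Big),$$

with $\beta_0=0$, $\Pi_0=1$ and $1/\infty=0$. Note that $q_m\ge\kappa\ge2$ for $m\ge1$, and that $\beta_m=\infty$ only if $d=1$ and $m=\infty$. We will repeatedly use

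$$\beta_m=1+\beta_{m-1}/d. \tag{4}$$

## 3 Feasibility analysis

This section collects the estimates needed to design and to limit a sweep. Assumptions 1 and 2 are in force from now on. For a fixed input, let $\phi_{t',t}$ be the nominal flow from time $t$ to time $t'\ge t$. On $[0,\bar T]$ this map and its inverse are $K$-Lipschitz. Concatenating inputs gives

$$T(x)\le t'-t+T(\phi_{t',t}(x)). \tag{5}$$

Since $f(0,0)=0$, a state $x$ can be steered to the origin in exactly time $s$ whenever $T(x)<s$.

**Lemma 2.** *There is $\bar\rho\in(0,1]$ such that the following hold.*

*(i) Let $x$ and $\hat x$ be a disturbed and a nominal trajectory with the same input, on a subinterval of $[0,\bar T]$. If they agree at some time $t$, then $e=x-\hat x$ is $K\delta$-Lipschitz. Conversely, every $(\delta/K)$-Lipschitz path $e$ with $e(t)=0$ is produced by an admissible disturbance.*

*(ii) If $T(y)\le2$ and $\|x-y\|\le\bar\rho$, then $T(x)\le T(y)+C\|x-y\|^{1/\kappa}$. In particular, $\mathcal B(\rho)$ is open for $\rho\le2$.*

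*(iii) For $\rho\le\bar\rho$, let $Z(\rho)$ be the set of points at distance less than $2K\rho^\kappa$ from $\mathcal B(2\rho)$. Then $Z(\rho)\subset D(0,C\rho)$, and $Z(\rho)$ has density at most $C(\rho^\kappa/r)^d$ in every ball of radius $r$.*

**Proof.** (i) Gronwall's inequality gives $L\|e\|\le(K-1)\delta$, so $\|\dot e\|\le K\delta$. Conversely, the disturbance $w=\dot e-f(\hat x+e,u)+f(\hat x,u)$ has norm at most $(1+L\bar T)\delta/K\le\delta$.

(ii) An input that steers $y$ to $0$ in time at most $3$ steers $x$ to a point $v$ with $\|v\|\le e^{3L}\|x-y\|$. By (3), $T(v)\le C\|v\|^{1/\kappa}$.

(iii) A nominal trajectory that reaches $0$ in time less than $2\rho$ stays in $\mathcal B(2\rho)$. By Gronwall's inequality in backward time, it also stays in $D(0,C\rho)$. Integrating (2) along it gives $\|h\|\le C\rho^\kappa$ on $\mathcal B(2\rho)$, and hence on $Z(\rho)$.

Complete $h$ to a bi-Lipschitz chart near $0$. In this chart, the part of $Z(\rho)$ inside a ball of radius $r$ lies in a box with $d$ sides $C\rho^\kappa$ and $n-d$ sides $Cr$. ∎

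The next lemma shows that the slow coordinates can follow an arbitrary path, advancing by $\rho^\kappa$ in time of order $\rho$. Let $H^+$ be a right inverse of $H$.

**Lemma 3.** *There are $C_1,c_1>0$ such that the following holds for small $\rho$. Let $\gamma_0=0,\gamma_1,\dots,\gamma_J\in\mathbb R^d$ satisfy $\|\gamma_{j+1}-\gamma_j\|_\infty\le1$ and $\rho\|\gamma_j\|_\infty\le c_1$. Put $p_j=\rho^\kappa H^+\gamma_j$. Then $\|p_j\|\le\rho^{\kappa-1}$, and there is a nominal trajectory with $\hat x(0)=0$ and*

$$\|\hat x(jC_1\rho)-p_j\|\le\rho^\kappa,\qquad 0\le j\le J. \tag{6}$$

**Proof.** We have $\|p_j\|\le Cc_1\rho^{\kappa-1}$, which gives the first claim if $c_1$ is small.

Suppose that (6) holds for $j$. The vector $v=\hat x(jC_1\rho)-p_{j+1}$ has norm at most $C\rho^\kappa$. By Lemma 2(ii) with $y=0$, we can fix $C_1$ so that $T(v)<C_1\rho$. Take an input that steers $v$ to $0$ in time $C_1\rho$, and apply it from $v+p_{j+1}$ instead.

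The difference $\zeta$ of the two trajectories starts at $p_{j+1}$ and satisfies $\|\dot\zeta\|\le L\|\zeta\|$. The new trajectory therefore ends within $(e^{LC_1\rho}-1)\|p_{j+1}\|$ of $p_{j+1}$. This is at most $\rho^\kappa$ if $c_1$ is small. ∎

## 4 Event-triggered strategy

We append a sweep to each nominal transfer to the origin. At some moment the sweep cancels the slow components of the error, and we want to update at that moment. Two problems arise.

**(P.1)** The sweep is fixed before the error is known, and the error keeps moving during the sweep.

**(P.2)** The moment of cancellation has to be located with at most $m$ measurements.

The following lemma solves both. In it, $v_j$ stands for the negative of the scaled error.

**Lemma 4.** *There is $A=A(d)$ with the following property. Let $1\le m\le\infty$, $0<\theta\le1$ and $R\ge1$. If $\beta_m<\infty$, assume also that $R\le\theta^{1-\beta_m}$. Then there are a path $\gamma_0=0,\dots,\gamma_J\in\mathbb R^d$ with*

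$$\|\gamma_{j+1}-\gamma_j\|_\infty\le1,\qquad\|\gamma_j\|_\infty\le AR,\qquad J\le AR^d,$$

*and a reading rule that works as follows. For every sequence $v_0,\dots,v_J$ with $\|v_0\|_\infty\le R$ and $\|v_{j+1}-v_j\|_\infty\le\theta/A$, the rule reads finitely many terms, at most $m$, in order. Each index is determined by the earlier readings. The last term read satisfies $\|v_j-\gamma_j\|_\infty\le A$.*

**Proof.** *Case $d=1$.* Take $A=24$, $\epsilon=\theta/A$, $j_0=4\lceil R\rceil$ and $J=3j_0$. Let $\gamma$ move in unit steps from $0$ to $-j_0$, and then to $j_0$.

Since $|v_j|<j_0$ throughout, the gap $g_j=v_j-\gamma_j$ lies in $(0,16R)$ at $j=j_0$ and is negative at $j=J$. In between, each step reduces it by an amount in $[1-\epsilon,1+\epsilon]$.

Read first at $j_0$. If the gap $g$ is at most $18$, stop. Otherwise wait $\lfloor g/(1+\epsilon)\rfloor$ steps and read again. The gap stays nonnegative while we wait, so the index stays below $J$. The new gap is at most $2\epsilon g+1$. The $l$-th reading therefore finds a gap of at most $16R(2\epsilon)^{l-1}+2$. This eventually falls to $18$ or less, and for finite $m$ it does so by $l=m$.

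*Case $d\ge2$.* Take $A_0=21(2e^3)^d$ and $A=8A_0$. Define

$$R_1=r_1=R,\qquad R_{l+1}=\theta R_l^d,\qquad r_{l+1}=2^{l-3}\theta r_l^d.$$

By (4), $R_l\le\theta^{1-\beta_{m-l+1}}$ for $l\le m$. Hence $\theta R_l^{d-1}\le1$, and $R_m\le1$ if $m$ is finite. Induction gives $r_l\le4^{1-l}R_l$, and therefore $r_{l+1}/r_l\le2^{-l-1}$. So there is a first index $l^*\le m$ with $r_{l^*}\le1$. Redefine $r_{l^*}=1$.

We construct loops $\Gamma_l$ based at $0$, of length $J_l$, starting from the trivial loop $\Gamma_{l^*}$. For $l<l^*$, divide $[-r_l,r_l]^d$ into $k_l^d$ equal cubes, where

$$k_l=\Big\lceil\frac{r_l}{(1-2^{-l})r_{l+1}}\Big\rceil.$$

The loop $\Gamma_l$ visits the centres of these cubes, passing from each cube to an adjacent one. It runs a translate of $\Gamma_{l+1}$ at every centre, and finally returns to $0$. Thus

$$J_l\le k_l^d(J_{l+1}+3r_{l+1})+4r_l.$$

With $y_l=J_l/r_l^d$ and $b_l=k_lr_{l+1}/r_l\ge1$, this gives

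$$y_l\le b_l^d\,(y_{l+1}+3/r_{l+1})+4/r_l.$$

We have $b_l\le1+3\cdot2^{-l}$, with an additional factor $2$ for $l=l^*-1$. Hence $\prod b_l\le2e^3$. Also $\sum_{l\le l^*}1/r_l\le3$. It follows that $J_l\le A_0r_l^d$. Let $\gamma=\Gamma_1$. This path stays within $\sum_{l<l^*}r_l\le2R$ of $0$ in the maximum norm.

Suppose that $v$ is within $r_l$ of the base point of some copy of $\Gamma_l$ when that copy starts. This holds for $l=1$. Read $v$ at that moment. If $l=l^*$, stop. Otherwise select a cube containing $v$, whose centre is within $(1-2^{-l})r_{l+1}$ of $v$. During the whole copy of $\Gamma_l$, the sequence $v$ moves by at most

$$\theta J_l/A\le\theta r_l^d/8\le2^{-l}r_{l+1}.$$

So the hypothesis holds for the copy of $\Gamma_{l+1}$ at the selected centre. The $l^*$-th reading finds $\|v_j-\gamma_j\|_\infty\le1$. ∎

We now fix the parameters of the controller. We have $h(x)=Hx+O(\|x\|^2)$ and $2\kappa-2\ge\kappa$. By (3), there is therefore $C_2\ge\bar T$ such that, for small $\rho$,

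$$\|x\|\le3\rho^{\kappa-1}\ \text{ and }\ \|Hx\|_\infty\le(A+1)\rho^\kappa\quad\Longrightarrow\quad T(x)<C_2\rho. \tag{7}$$

Fix $s_0\in(T(x_0),\bar T)$. Choose $\Lambda\ge\max\{1,AKC_1\}$ so large that $\nu=KC_2/\Lambda$ satisfies

$$\nu\le1,\qquad A\nu\le c_1,\qquad AC_1\nu\le(\bar T-s_0)/2.$$

Put $\sigma=(\Lambda\delta)^\lambda$ and $\rho_k=\sigma^{1-1/\Pi_k}$, so that $\rho_0=1$. For $k\ge1$, put

$$s_k=C_2\rho_k,\qquad\theta_k=\Lambda\delta/\rho_k^{\kappa-1},\qquad R_k=\max\{1,\ \nu\theta_k\rho_{k-1}/\rho_k\}.$$

For small $\delta$ and $k\ge1$ we have $\sigma\le\rho_k\le\sigma^{1/2}$ and $\theta_k\le1$. The definition of $q_m$ gives

$$\rho_{k-1}=\rho_k\,\theta_k^{-\beta_{m_k}}\qquad\text{if }\beta_{m_k}<\infty. \tag{8}$$

So Lemma 4 applies to $(m_k,\theta_k,R_k)$. Its path satisfies $\rho_k\|\gamma_j\|_\infty\le A\max\{\rho_k,\nu\}\le c_1$, and Lemma 3 turns it into an input, which we call *sweep $k$*. Sweeps do not depend on the measured states and can be computed offline.

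Let $N^*$ be the first $k$ with $\rho_k\le2\sigma$, or $N^*=N$ if there is none.

**Algorithm 1 (Event-triggered MPC with sweeps).** Start with $k=0$.

1. At $t_k$, solve an OCP with any cost, subject to the nominal dynamics, the input constraint, $\hat x(t_k)=x(t_k)$ and $\hat x(t_k+s_k)=0$. Any feasible input will do.
2. If $k=N^*$, apply this input until it expires. Otherwise take as the plan this input followed by sweep $k+1$.
3. Put $\tau_j=t_k+s_k+jC_1\rho_{k+1}$ and $v_j=-H\big(x(\tau_j)-\hat x(\tau_j)\big)/\rho_{k+1}^\kappa$. Measure the state only at those $\tau_j$ requested by the rule of Lemma 4.
4. Let $t_{k+1}$ be the last of these times. Increase $k$ and return to step 1.

## 5 Convergence analysis

We show that Algorithm 1 is recursively feasible and meets the deadline, and we bound its terminal error.

**Theorem 1.** *Under Assumptions 1 and 2, there are $C,\delta_0>0$, independent of $N$ and $\mathbf m$, such that the following holds for $\delta\le\delta_0$ and every admissible disturbance. Every OCP in Algorithm 1 is feasible, the algorithm obeys $\mathbf m$, all its plans expire by time $\bar T$, and*

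$$\|x(t_f)\|\le C\delta^{a(\Pi_N)}.$$

**Proof.** *Time.* We have $R_k^d\le\max\{1,\nu\rho_{k-1}/\rho_k\}$. For $d=1$ this follows from $\theta_k\le1$. For $d\ge2$ it follows from (8) and $d(\beta_m-1)\le\beta_m$. Sweep $k$ therefore lasts at most $AC_1(\rho_k+\nu\rho_{k-1})$. The lengths of all plans add up to at most

$$s_0+AC_1\nu+CN^*\sigma^{1/2}.$$

Since $\Pi_k\ge2^k$, we have $N^*\le1+\log_2\log_2(1/\sigma)$. The sum is thus at most $\bar T$ for small $\delta$, uniformly in $\mathbf m$.

*Feasibility.* The OCP at $t_0$ is feasible by the choice of $s_0$. Suppose that the OCP at $t_{k-1}$ is feasible, and let $e=x-\hat x$ in phase $k$. Lemma 2(i) and $s_{k-1}\le C_2\rho_{k-1}$ give

$$\|v_0\|_\infty\le\frac{K\delta C_2\rho_{k-1}}{\rho_k^\kappa}\le R_k,\qquad\|v_{j+1}-v_j\|_\infty\le\frac{K\delta C_1\rho_k}{\rho_k^\kappa}\le\frac{\theta_k}A.$$

By Lemma 4, the phase uses at most $m_k$ measurements, and $\|v_j-\gamma_j\|_\infty\le A$ at $t_k=\tau_j$. At that time,

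$$x=p_j+(\hat x-p_j)+e,\qquad Hx=\rho_k^\kappa(\gamma_j-v_j)+H(\hat x-p_j).$$

Moreover, $\|e\|\le K\bar T\delta\le\Lambda\delta\le\rho_k^{\kappa-1}$. Lemma 3 and (7) now yield $T(x(t_k))<s_k$, so the next OCP is feasible.

*Error.* The last plan ends nominally at the origin. Hence

$$\|x(t_f)\|\le K\delta s_{N^*}\le2KC_2\delta\rho_N\le2KC_2\Lambda^\lambda\delta^{a(\Pi_N)}.\qquad∎$$

## 6 Optimality analysis

We now show that no scheme has a better order. Since schemes are deterministic, we may construct the disturbance step by step, knowing the current plan and the next measurement time. We begin with a bound that holds without any budget.

**Theorem 2.** *Under Assumptions 1 and 2, there is $c>0$ such that the following holds for small $\delta$. Against any causal controller, including continuous state feedback, some admissible disturbance keeps $\|x(t)\|\ge c\,\delta^{\kappa/(\kappa-1)}$ for all $t\le\bar T$.*

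**Proof.** Let $h_1$ be the first component of $h$, and let $H_1=h_1'(0)$. Put $\rho=c_0\delta^\lambda$, with a small constant $c_0$. On $[j\rho,(j+1)\rho)$ apply $w=\pm\delta H_1^{\mathsf T}$, with the sign of $h_1(x(j\rho))$. Take the plus sign if this value is zero.

Suppose that $\|x(t^*)\|<\delta\rho/4$. Since $x_0\neq0$, we have $t^*\ge2\rho$ for small $\delta$. Choose a grid time $t'$ with $\rho\le t^*-t'<2\rho$. Let $\bar x$ be the nominal trajectory with the same input and with $\bar x(t^*)=0$.

On $[t',t^*]$ we have $\bar x\in\mathcal B(2\rho)\subset D(0,C\rho)$ and $\|x-\bar x\|\le C\delta\rho$. By (2) and Lipschitz continuity,

$$|h_1'(x)f(x,u)|\le C\rho^{\kappa-1}+C\delta\rho\le\delta/4,\qquad h_1'(x)H_1^{\mathsf T}\ge3/4,$$

provided $c_0$ and $\delta$ are small. So $h_1(x)$ moves away from zero at speed at least $\delta/2$ throughout $[t',t^*]$, and $|h_1(x(t^*))|\ge\delta\rho/2$. This contradicts the bound $|h_1(x)|\le2\|x\|$ near $0$. ∎

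The next two lemmas treat the end of a run and a single phase.

**Lemma 5.** *Let $\rho\le\bar\rho$ and $\delta\le\rho^{\kappa-1}$. Suppose that $T(x(t))\ge\rho$ and that no further measurement is scheduled. Then some disturbance on $[t,t_f]$ gives $\|x(t_f)\|\ge c\delta\rho$.*

**Proof.** If $t_f-t\ge\rho/2$, Lemma 2(i) shows that the possible final states contain a ball of radius $\delta\rho/(2K)$. Otherwise take $w=0$. Then $T(x(t_f))\ge\rho/2$ by (5), and Lemma 2(ii) gives $\|x(t_f)\|\ge c\rho^\kappa\ge c\delta\rho$. ∎

**Lemma 6.** *For every sufficiently large constant $\Omega$ and small $\delta$, the following holds. Let $\beta_m<\infty$, $\delta\le\rho^{\kappa-1}$ and $\theta=\delta/(\Omega\rho^{\kappa-1})$, and suppose that $\rho\theta^{-\beta_m}\le\bar\rho$. Consider a phase with at most $m$ measurements that starts from a state with $T\ge\rho\theta^{-\beta_m}$. Then some admissible disturbance ensures $T(x(t))\ge\rho$ at every measurement time of the phase.*

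**Proof.** Shift time so that the phase starts at $0$. All times below lie within the plan. Note that $\theta\le1/\Omega$.

*Case 1: $m<\infty$ and $\theta^{\,d^{1-m}}\le1/2$.* This case always applies when $d=1$. For $0\le l\le m$, put

$$z_l=\theta^{-\beta_{m-l}},\qquad\Theta_l=(z_l-1)\rho.$$

Then $z_{l+1}\le z_l/2$, and $\theta z_l=z_{l+1}^{1/d}$ by (4). Define the open sets

$$S_l(t)=\{x:\ \phi_{t',t}(x)\in\mathcal B(\rho)\text{ for some }t'\in[t,t+\Theta_l]\}.$$

Each contains $\mathcal B(\rho)$. By (5), $S_l(t)$ is covered by the sets $\phi_{t+j\rho,t}^{-1}\mathcal B(2\rho)$ with $0\le j\le\Theta_l/\rho$, and there are at most $z_l$ of these. The flow is bi-Lipschitz, so Lemma 2(iii) shows that the density of $S_l(t)$ in a ball of radius $r$ is at most

$$Cz_l(\rho^\kappa/r)^d. \tag{9}$$

For a waiting time $\Delta\ge0$ we obtain the following alternative.

**(S)** If $\Delta\le\Theta_l-\Theta_{l+1}$, then $S_{l+1}(t+\Delta)\subset\phi_{t+\Delta,t}S_l(t)$.

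**(L)** Otherwise, $S_{l+1}(t+\Delta)$ has density at most $C\Omega^{-d}$ in every ball of radius at least $\delta\Delta/K$.

Statement (S) is immediate from the definition. In (L) we have $\Delta\ge\rho z_l/2$, hence $\delta\Delta\ge\Omega\rho^\kappa z_{l+1}^{1/d}/2$, and (9) applies.

We maintain $x(t)\notin S_l(t)$ at the $l$-th measurement. For $l=0$, meaning the start of the phase, this follows from (5) and $T(x(0))\ge\Theta_0+\rho$. Let $\Delta$ be the next waiting time. In case (S), apply $w=0$. In case (L), Lemma 2(i) lets the disturbance reach any point of a ball of radius $\delta\Delta/K$. For large $\Omega$, this ball contains a point outside $S_{l+1}(t+\Delta)$. This proves Case 1.

*Case 2: all remaining cases.* Here $d\ge2$. We construct a disturbance for which $T(x(t))\ge\rho$ during the entire plan. Put

$$s=\tfrac12\rho\,\theta^{-d/(d-1)},\qquad\mu=\rho/s\le2/\Omega.$$

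For finite $m$ we have $\beta_\infty-\beta_m\le d^{1-m}$, so the failure of Case 1 gives $s\le\rho\theta^{-\beta_m}$. For $m=\infty$ this inequality is immediate. Thus $T(x(0))\ge s$.

Let $\hat x$ be the nominal trajectory of the plan. By Lemma 2(i), it suffices to find a $(\delta/K)$-Lipschitz path $e$ with $e(0)=0$ and $\hat x+e\notin\mathcal B(\rho)$ at all times.

On $[0,s/2]$ every such path works. Indeed, $T(\hat x)\ge s/2$ there by (5). If $\hat x+e$ were in $\mathcal B(\rho)$, then for large $\Omega$ Lemma 2(ii) would give

$$T(\hat x)\le\rho+C(\delta s)^{1/\kappa}\le s\big(\mu+C\mu^{1-1/\kappa}\big)<s/2.$$

So every error in $D=D(0,r)$, where $r=\delta s/(2K)$, can be reached safely at time $s/2$.

Put $\tau_j=s/2+j\rho$ and $G_j=Z(\rho)-\hat x(\tau_j)$. We claim that $e(\tau_j)\notin G_j$ keeps the state outside $\mathcal B(\rho)$ on $[\tau_j,\tau_{j+1}]$. Suppose instead that $x(t)\in\mathcal B(\rho)$ at some time in this interval. The nominal trajectory through $x(t)$ is in $\mathcal B(2\rho)$ at time $\tau_j$. At that time it is within $K\delta\rho\le K\rho^\kappa$ of $x(\tau_j)$. Hence $x(\tau_j)\in Z(\rho)$, which proves the claim.

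By Lemma 2(iii) and the identity $\mu^{d-1}=2^{d-1}\theta^d$, the density of $G_j$ in $D$ is, for large $\Omega$, at most

$$C\Big(\frac{\mu}{\Omega\theta}\Big)^d=C\,2^{d-1}\Omega^{-d}\mu\le2^{-n}\mu.$$

Define compact subsets of $D$ by

$$X_0=D,\qquad X_{j+1}=(1-\mu)(X_j\setminus G_j)+\mu D.$$

We show by induction that $|X_j|\ge2^{-n}|D|$. If this holds for $j$, then $|X_j\setminus G_j|\ge2^{-n}(1-\mu)|D|>0$. The Brunn–Minkowski inequality states that $|X+Y|^{1/n}\ge|X|^{1/n}+|Y|^{1/n}$ for nonempty compact sets [14]. It gives

$$\big(|X_{j+1}|/|D|\big)^{1/n}\ge\tfrac12(1-\mu)^2+\mu\ge\tfrac12.$$

Thus all the sets $X_j\setminus G_j$ are nonempty. Each point of $X_{j+1}$ is within $2\mu r=\delta\rho/K$ of a point of $X_j\setminus G_j$. Starting from the last $\tau_j$ in the plan and going backwards, choose such points as the values $e(\tau_j)\in X_j\setminus G_j$. Interpolate linearly, with $e(0)=0$, and keep $e$ constant after the last $\tau_j$. This is the required path. ∎

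**Theorem 3.** *Under Assumptions 1 and 2, there are $c,C,\delta_0>0$, independent of $N$ and $\mathbf m$, such that*

$$c\,\delta^{a(\Pi_N)}\le\mathcal E(\mathbf m,\delta)\le C\,\delta^{a(\Pi_N)}\qquad\text{for }0<\delta\le\delta_0.$$

**Proof.** The upper bound is Theorem 1. For the lower bound, fix $\Omega>1$ as in Lemma 6, and redefine

$$\sigma=(\delta/\Omega)^\lambda,\qquad\rho_0=\min\{\bar\rho,T(x_0)\}>0,\qquad\rho_k=\sigma(\rho_0/\sigma)^{1/\Pi_k}.$$

For small $\delta$ the sequence $\rho_k$ is nonincreasing, and $\delta\rho_N\ge\rho_0\Omega^{-\lambda}\delta^{a(\Pi_N)}$. It suffices to force an error of at least $c\delta\rho_N$.

If $\rho_N<\delta^\lambda$, Theorem 2 does this. Otherwise $\delta\le\rho_k^{\kappa-1}$ and $\beta_{m_k}<\infty$ for all $k$. As in (8), $\rho_{k-1}=\rho_k\theta^{-\beta_{m_k}}$ with $\theta=\delta/(\Omega\rho_k^{\kappa-1})$. Applying Lemma 6 in each phase gives $T(x(t))\ge\rho_k\ge\rho_N$ at every measurement of phase $k$, including $t_k$.

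Finally, apply Lemma 5 at the last measurement time of the run. This time is taken to be $0$ if there is no measurement, and $t_f$ if the run ends under continuous monitoring. ∎

A scheme could also save unused measurements for later phases. Let $\mathcal E(M,N,\delta)$ be the optimal error with at most $N$ updates and $M$ measurements in total, allocated online. Measurements after the $N$-th update have no effect and are ignored.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Fix integers $M\ge N\ge1$, and write $M=bN+p$ with $0\le p<N$. Put $\Pi^*=q_b^{N-p}q_{b+1}^{\,p}$. There are $c_M,\delta_M>0$, which may depend on $M$, such that*

$$c_M\,\delta^{a(\Pi^*)}\le\mathcal E(M,N,\delta)\le C\,\delta^{a(\Pi^*)}\qquad\text{for }0<\delta\le\delta_M.$$

**Proof.** The upper bound is Theorem 1 for the balanced schedule. The sequence $\ln q_m$, $m\ge0$, is increasing and concave. So $\Pi^*$ is the largest product of at most $N$ factors $q_l$ whose indices sum to at most $M$.

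For the lower bound, the disturbance must guard against all possible numbers of measurements in a phase at once. Let $\mathcal M_S(x)$ be the supremum of the densities of $S$ in balls centred at $x$. We use the Hardy–Littlewood inequality $|\{\mathcal M_S>\eta\}|\le3^n|S|/\eta$ [15, Chapter 3]. Put

$$\eta_l=\tfrac12\,(2M6^nK^{2n})^{\,l-M},\qquad0\le l\le M.$$

Choose $\Omega$ so large that the bound in (L) is at most $\eta_0$, and let $\sigma=(\delta/\Omega)^\lambda$.

*One phase.* Suppose that a phase starts with $T\ge2s$, where $s\le\bar\rho$ and $s/\sigma$ is large in terms of $M$. For $1\le m\le M$, put $\rho^{(m)}=\sigma(s/\sigma)^{1/q_m}$. The pair $(m,\rho^{(m)})$ satisfies $\rho\theta^{-\beta_m}=s$. Because $s/\sigma$ is large, it falls under Case 1 of Lemma 6. Let $S_l^m(t)$ be the corresponding sets. We claim that the disturbance can maintain, at the $l$-th measurement,

$$\mathcal M_{S_l^m(t)}(x(t))\le\eta_l\qquad\text{for all }m\text{ with }\max\{l,1\}\le m\le M. \tag{10}$$

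For $l=0$ we have $S_0^m\subset\mathcal B(s)$. By Lemma 2(ii), this set is at distance at least $cs^\kappa$ from the initial state. By (9), the left side of (10) is then at most $C(\rho^{(m)}/s)^{\kappa d-1}$. This is at most $\eta_0$ when $s/\sigma$ is large.

Assume (10), and let $\Delta$ be the next waiting time. If $\Delta=0$, use (S). Otherwise put $\hat x=\phi_{t+\Delta,t}(x(t))$ and $r=\delta\Delta/K$. Fix $m\ge l+1$ and let $S=S^m_{l+1}(t+\Delta)$.

The set $S$ has density at most $K^{2n}\eta_l$ in every ball of radius at least $r$ centred at $\hat x$. In case (S) this follows from (10) and the bi-Lipschitz bound. In case (L) it follows from the choice of $\Omega$.

Now let $y\in D(\hat x,r)$. In balls of radius at least $r$ centred at $y$, the density of $S$ is at most $2^nK^{2n}\eta_l\le\eta_{l+1}$. Smaller balls centred at $y$ lie in $D(\hat x,2r)$. Apply the Hardy–Littlewood inequality to $S\cap D(\hat x,2r)$. It shows that the points with $\mathcal M_S(y)>\eta_{l+1}$ occupy at most the fraction

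$$6^nK^{2n}\eta_l/\eta_{l+1}=1/(2M)$$

of $D(\hat x,r)$. Some $y$ therefore works for all $m$, and Lemma 2(i) lets the disturbance reach it. This proves (10).

*All phases.* The set $S_l^l(t)=\mathcal B(\rho^{(l)})$ is open, and $\eta_l<1$. Hence (10) gives $T(x(t))\ge\rho^{(l)}$ at the $l$-th measurement. If an update occurs there, repeat the argument with $s=\rho^{(l)}/2$.

Start from $s=\bar s=\min\{\bar\rho,T(x_0)/2\}$. Since $q_l\ge2$, induction shows that after phases with $l_1,\dots,l_k$ measurements,

$$s/\sigma\ge\tfrac14(\bar s/\sigma)^{1/(q_{l_1}\cdots q_{l_k})}\ge\tfrac14(\bar s/\sigma)^{1/\Pi^*}.$$

The right side tends to infinity as $\delta\to0$, so $s/\sigma$ stays large, as required. The same bound holds for $T/\sigma$ at the last measurement of the run. Lemma 5 completes the proof. ∎

Call a budget, which may depend on $\delta$, *sufficient* if its optimal error is $O(\delta^{\kappa/(\kappa-1)})$ as $\delta\to0$. By Theorem 2, continuous feedback cannot improve this order.

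**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $\ell=\ln(1/\delta)$. A schedule is sufficient if and only if $\ell/\Pi_N$ stays bounded. In particular:*

*(i) If $d=1$ and $N\ge1$ is fixed, a total of $M$ measurements is sufficient if and only if $\ell^{1/N}/M$ stays bounded.*

*(ii) If $d\ge2$ and sensing is unlimited, $N$ updates are sufficient if and only if $N\ge\ln\ell/\ln\frac{d\kappa-1}{d-1}-O(1)$. In that case $\lceil\log_d(2N)\rceil$ measurements per phase are enough.*

*(iii) With self-triggering, $N$ updates are sufficient if and only if $N\ge\ln\ell/\ln\kappa-O(1)$.*

**Proof.** We have $\delta^{a(\Pi)}=\delta^{\kappa/(\kappa-1)}e^{\lambda\ell/\Pi}$, and the constants in Theorem 3 are uniform. This proves the first statement.

For (i), a scheme with $M$ measurements in total obeys $(M,\dots,M)$, while the schedule with entries $\lfloor M/N\rfloor$ uses at most $M$. Both have $\Pi_N$ of order $M^N$. For (ii), use $q_\infty=(d\kappa-1)/(d-1)$ and $q_m/q_\infty\ge1-d^{-m}$. For (iii), use $q_1=\kappa$. ∎

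**Remark 1 (Admissible disturbance and convergence time).** By Theorem 3, the largest disturbance for which the run can be made to end in a small ball of radius $\varepsilon$ has order $\varepsilon^{1/a(\Pi_N)}$. The bound in [1] has order $\varepsilon$. The exponent is the same for every fixed deadline $\bar T>T(x_0)$, so tightening the deadline affects only the constants and the range of $\delta$.

**Remark 2 (Arriving and staying).** These results concern arrival, as in docking or landing. By (2), $Hf(0,u)=0$. Hence no controller can keep the state in $D(0,\varepsilon)$ forever if $\delta>L\varepsilon$.

Suppose that the assumptions of [1] also hold. Its local controller keeps a terminal set of radius $\varepsilon$ invariant up to a disturbance level $\hat w_{\max}$ proportional to $\varepsilon$. Since $a(\Pi_N)>1$, Algorithm 1 reaches that set at this level when $\varepsilon$ is small. The additional feasibility restriction $\tilde w_{\max}$ of [1] is then unnecessary.

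**Remark 3 (Equally spaced checks).** In [1], the checks in a phase occur at multiples of a period $\Delta$ chosen at the start of the phase. Suppose that there are at most $m$ such checks and that the phase starts with $T\ge s$. If $m\Delta\le s/2$, then $w=0$ keeps $T\ge s/2$. Otherwise Lemma 2(i) and (iii) let the disturbance force $T\ge c(\delta s/m)^{1/\kappa}$ at each check. Iterating and applying Lemma 5 shows that, for fixed $m$ and $N$, the exponent is at most the self-triggered value $a(\kappa^N)$. Unequal spacing is therefore essential.

## 7 Examples

The table gives the exponent $a$ for one update and $m$ measurements. The entries are evaluated from Theorem 3 and are not simulation results.

| Plant | $(\kappa,d)$ | $m=1$ | $m=2$ | $m=3$ | $m=\infty$ | No budget |
|---|---|---|---|---|---|---|
| Pendulum, unicycle | $(2,1)$ | $3/2$ | $5/3$ | $7/4$ | $2$ | $2$ |
| Point mass in the plane | $(2,2)$ | $3/2$ | $8/5$ | $18/11$ | $5/3$ | $2$ |
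| Triple integrator | $(3,1)$ | $4/3$ | $7/5$ | $10/7$ | $3/2$ | $3/2$ |

To illustrate the entry $5/3$, consider the pendulum and ignore constants. The first transfer leaves an angle error $\delta$. The plan then sweeps this range at angular velocity $\delta^{2/3}$, which takes time $\delta^{1/3}$. A measurement at the start of the sweep predicts the zero crossing, up to an angle drift of $\delta^{4/3}$. The second measurement is taken at the predicted crossing. From there the origin can be reached in time $\delta^{2/3}$, so the final error is $\delta^{5/3}$.

The first two rows agree for self-triggered schemes and differ as soon as $m\ge2$. In general, if $d=1$, one update with $(\kappa^N-1)/(\kappa-1)$ measurements has the same exponent as $N$ self-triggered updates. If $d\ge2$, then $q_\infty\le2\kappa-1<\kappa^2$. No amount of sensing then lets one update replace two.

## 8 Conclusions

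We determined the order of the optimal worst-case terminal error under separate budgets for sensing and computation, for small disturbances and plants satisfying Assumptions 1 and 2. The order depends on the plant only through $\kappa$ and $d$. With one slowest direction, measurements can replace all recomputations but one. With several, a volume obstruction limits what sensing can achieve.

The constants have not been optimized and may be large. State constraints, measurement noise, disturbances confined to a subspace, and plants that are only stabilizable are not covered.

## Appendix: Proof of Lemma 1

Nominal trajectories that reach the origin in a small time $\rho$ stay in $D(0,C\rho)$. Hence $\|x\|\le CT(x)$ near $0$, and we may work in local coordinates. In cases (a) and (b) we find coordinates $\xi_i$ with weights $\omega_i\in\{1,\dots,\kappa\}$ such that

$$c\sum_i|\xi_i|^{1/\omega_i}\le T\le C\sum_i|\xi_i|^{1/\omega_i}. \tag{11}$$

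Let $h$ consist of the coordinates of weight $\kappa$. Then (3) follows from (11), and it remains to check (2).

(a) Use Brunovský coordinates, and give weight $j$ to a coordinate that is $j$ integrations from the input. Near the origin, the admissible set of the transformed input lies between two balls centred at $0$.

For chains of integrators with input in a ball, the states that can reach $0$ in unit time form a bounded neighbourhood of $0$. The scaling $\xi_i\mapsto\rho^{\omega_i}\xi_i$, $t\mapsto\rho t$ then gives (11). The nominal derivative of a coordinate of weight $\kappa$ is a coordinate of weight $\kappa-1$, so (2) follows from (11).

(b) Since $\mathcal U$ lies between two balls centred at $0$, $T$ is comparable to the sub-Riemannian distance from the origin. Use privileged coordinates. Then (11) is the ball-box theorem. The derivative of a coordinate of weight $\kappa$ along a column of $g$ has nonholonomic order at least $\kappa-1$, so it is $O(T^{\kappa-1})$. Both facts are in [16, Section 3]. This gives (2).

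(c) Let $h(x)=Hx$, where $\ker H=\operatorname{range}B_f$. Then $\|Hf(x,u)\|\le C\|x\|\le CT(x)$, which is (2).

For small $\tau$, put $[x]_\tau=\|x\|/\tau+\|Hx\|/\tau^2$. By (a) and linearity, the linearization can be steered from $x$ to $0$ in time $\tau$ with $\|u\|\le C[x]_\tau$. If $[x]_\tau$ is small, this input is admissible.

Apply it to the nonlinear plant. The state stays of size $O(\tau[x]_\tau)$, so the nonlinear remainder is $O(\tau[x]_\tau^2)$. The final state $x'$ therefore satisfies $\|x'\|\le C\tau^2[x]_\tau^2$, and

$$[x']_{\tau/2}\le C[x]_\tau^2\le[x]_\tau.$$

Repeating with $\tau/2,\tau/4,\dots$ reaches the origin at time $2\tau$. Taking $\tau$ to be a large multiple of $\|x\|+\|Hx\|^{1/2}$ proves (3). ∎
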